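# AN ERGODIC THEOREM FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-projection method with normalized diminishing steps, in discrete and continuous time, for a variational inequality with a demicontinuous mapping in a Hilbert space. If the mapping is quasimonotone, the asymptotic center of every bounded trajectory is a solution. If it is pseudomonotone, a trajectory is bounded exactly when the problem is solvable, and then its averages, with weights given by a linear program, converge weakly to a solution. Neither Lipschitz continuity nor weak continuity is needed. The results extend to equilibrium problems with locally bounded subgradients. We also prove that the weights cannot be fixed in advance, that pseudomonotonicity cannot be replaced by the Minty condition, and that for equilibrium problems no rule based on the iterates always converges in norm to a solution.

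**Keywords.** Ergodic algorithm; Pseudomonotone mapping; Asymptotic center; Dynamical system; Equilibrium problem.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $A:C\to H$. We are concerned with the problem

$$\text{find } x^*\in C \text{ such that } \langle A(x^*),y-x^*\rangle\ge0\quad\forall y\in C, \tag{VI}$$

whose solution set we denote by $S$. The most basic method for it uses one evaluation of $A$ and one projection per step:

$$x^{k+1}=P_C\big(x^k-\lambda_kA(x^k)\big). \tag{1.1}$$

The iterates may circle around a solution forever. For monotone $A$, averaging cures this. After the nonlinear ergodic theorems of Baillon [2] and Baillon and Brezis [3], Bruck [5] proved that the means $\sum_{k\le N}\lambda_kx^k/\sum_{k\le N}\lambda_k$ converge weakly to a solution if $S\neq\emptyset$, $\sum\lambda_k=\infty$ and $\sum\lambda_k^2\|A(x^k)\|^2<\infty$. Hai [9] obtained a continuous-time version in $\mathbb R^m$, normalized the steps so that the last condition holds automatically, and treated equilibrium problems as well. Recent variants of the method still assume monotonicity [4].

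For pseudomonotone mappings these theorems are false. Let $J$ be the rotation of $\mathbb R^2$ by a right angle and $A(x)=e^{-x_1}Jx$. The unit circle is a trajectory of the system in [9], and the mean used there weights it by $e^{x_1}$. The mean therefore converges to a point other than the unique solution $0$. To our knowledge, the convergence results for (1.1) beyond the monotone case rule out such rotations by a condition like paramonotonicity [13, 16]. The alternative is an extragradient-type method. In infinite dimensions its analysis usually requires Lipschitz continuity and some form of weak continuity [14], and in the quasimonotone case a Minty solution [10, 15].

We show that the trajectories of (1.1), and of the system in [9], determine a solution without such assumptions. Let $A$ be demicontinuous and take the steps of [9].

- If $A$ is quasimonotone, the asymptotic center of every bounded trajectory solves (VI) (Theorem 3.1).
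- If $A$ is pseudomonotone, a trajectory is bounded if and only if $S\ne\emptyset$. In that case, weighted means of it converge weakly to a solution (Theorem 3.2). The weights solve a linear program built from the past positions and step sizes, with no further evaluation of $A$.

For bounded $C$ and fully normalized constant steps, we also give a finite-time estimate independent of the dimension and of the quasimonotone mapping (Theorem 3.3). The number of steps in it is exponential in the inverse squared accuracy. Examples 3.1 and 3.2 and Theorem 4.2 rule out three natural improvements of the ergodic theorem.

The classical proof averages the monotonicity inequality along the trajectory. Pseudomonotonicity controls only signs, which cannot be averaged. Instead, we start an auxiliary trajectory near the center of the given one and prove that it is trapped there for a long time (Lemma 3.2). This is impossible near a point which is not a solution.

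Section 2 collects definitions and elementary facts. Section 3 treats variational inequalities, and Section 4 treats equilibrium problems.

## 2. PRELIMINARIES

We write $B(c,r)$ for a closed ball, $\hat w=w/\|w\|$ for $w\neq0$, and $\hat 0=0$. Since $P_C$ is nonexpansive,

$$\|P_C(x-v)-y\|^2\le\|x-y\|^2+2\langle v,y-x\rangle+\|v\|^2\qquad(x,v\in H,\ y\in C). \tag{2.1}$$

**Definition 2.1.** Let $T:C\rightrightarrows H$ have nonempty values. It is *pseudomonotone* if, for all $u\in T(x)$ and $v\in T(y)$,

$$\langle u,y-x\rangle\ge0\ \Longrightarrow\ \langle v,y-x\rangle\ge0.$$

It is *quasimonotone* if the same conclusion holds whenever $\langle u,y-x\rangle>0$.

Let $x(\cdot)$ be a continuous curve in $C$. For a compact interval $I$, put

$$\operatorname{rad}I=\min_{y\in H}\max_{t\in I}\|x(t)-y\|.$$

The minimizer is unique and lies in $\overline{\operatorname{conv}}\,x(I)\subset C$. We call it the *center of $x(I)$*. If $x$ is bounded on $[0,\infty)$, put $r(y)=\limsup_{t\to\infty}\|x(t)-y\|$. The minimizer of $r$ is the *asymptotic center* of Edelstein [6].

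**Lemma 2.1.** *Let $x:[0,\infty)\to C$ be bounded and continuous. Then $r$ has a unique minimizer $c$, and*

(i) *$r(y)^2\ge r(c)^2+\|y-c\|^2$ for all $y\in H$;*

(ii) *$c$ belongs to every closed convex set $K$ with $\operatorname{dist}(x(t),K)\to0$;*

(iii) *$\sup_{b>a}\operatorname{rad}[a,b]\ge r(c)$ for all $a\ge0$.*

*Proof.* The function $r^2-\|\cdot\|^2$ is continuous, and it is convex as an upper limit of affine functions. This gives the minimizer and (i). In (ii) we have $r(P_Kc)\le r(c)$, so $P_Kc=c$. If (iii) failed, then for some $r'<r(c)$ the sets $\bigcap_{t\in[a,b]}B(x(t),r')$ would all be nonempty. They are nested and weakly compact, and a common point $y$ would satisfy $r(y)\le r'$. $\square$

**Assumption 2.1.**

(A1) $A$ is quasimonotone on $C$.

(A2) $A$ is demicontinuous: if $y_k\to y$ in norm in $C$, then $A(y_k)\rightharpoonup A(y)$.

**Lemma 2.2.** *Let Assumption 2.1 hold.*

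(i) *If $c\in C\setminus S$, there are $p\in C$, $r_0,\eta>0$ and $W\ge1$ such that*
$$\|A(y)\|\le W,\qquad\langle A(y),y-p\rangle\ge\eta\qquad\forall y\in C\cap B(c,r_0).$$

(ii) *If $A$ is pseudomonotone, then $S$ is closed and convex, and $\langle A(y),y-p\rangle\ge0$ for all $p\in S$, $y\in C$.*

*Proof.* (i) Choose $p\in C$ with $\langle A(c),c-p\rangle>0$. If $y_k\to c$, then $A(y_k)$ is bounded and $\langle A(y_k),y_k-p\rangle\to\langle A(c),c-p\rangle$. The claim follows.

(ii) The inequality follows from Definition 2.1. Conversely, suppose that $p\in C$ satisfies it for all $y\in C$; such a point is called a *Minty solution*. Testing at $p+s(y-p)$ and letting $s\downarrow0$ gives $p\in S$. So $S$ is the intersection of $C$ with closed half-spaces. $\square$

## 3. MAIN RESULTS

The dynamical system of [9] is

$$\dot x(t)=\delta\big\{P_C\big(x(t)-\lambda(t)A(x(t))\big)-x(t)\big\},\qquad\lambda(t)=\frac{\alpha(t)}{\max\{1,\|A(x(t))\|\}}, \tag{3.1}$$

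where $\delta>0$ and $\alpha$ is positive and continuous. A trajectory is a locally absolutely continuous $x:[0,\infty)\to C$ satisfying (3.1) almost everywhere. Our results apply to every trajectory; we do not address existence. No such question arises for the discrete scheme

$$x^0\in C,\qquad x^{k+1}=P_C\big(x^k-\lambda_kA(x^k)\big),\qquad\lambda_k=\frac{\alpha_k}{\max\{1,\|A(x^k)\|\}},\quad\alpha_k>0. \tag{3.2}$$

We treat the two together. For (3.1), put $\xi(t)=x(t)$ and $x^k=x(k)$. For (3.2), the trajectory is the piecewise linear curve with $x(k)=x^k$; we put $\delta=1$ and $(\xi(t),\alpha(t),\lambda(t))=(x^k,\alpha_k,\lambda_k)$ on $[k,k+1)$. In both cases we assume

$$\int_0^\infty\alpha(t)\,dt=\infty,\qquad\int_0^\infty\alpha(t)^2\,dt<\infty, \tag{3.3}$$

and we write $w(t)=A(\xi(t))$ and $e(t)=2\delta\int_t^\infty\alpha(s)^2\,ds$.

**Lemma 3.1.** *Every trajectory is locally Lipschitz, $\|x(t)-x(\lfloor t\rfloor)\|\to0$, and for almost every $t$,*

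$$\frac d{dt}\big(\|x(t)-y\|^2+e(t)\big)\le2\delta\lambda(t)\langle w(t),y-\xi(t)\rangle\qquad\forall y\in C. \tag{3.4}$$

*Proof.* Let $d=P_C(\xi-\lambda w)-\xi$. Then $\dot x=\delta d$ and $\|x-\xi\|\le\|d\|\le\lambda\|w\|\le\alpha$. The first two claims follow, since $\int_k^{k+1}\alpha\to0$. By (2.1),

$$2\langle x-y,d\rangle\le\|\xi+d-y\|^2-\|\xi-y\|^2+\|d\|^2\le2\lambda\langle w,y-\xi\rangle+2\alpha^2.$$

Multiplying by $\delta$ gives (3.4). $\square$

The next lemma is the core of the paper. We state it for set-valued mappings, for use in Section 4. In the spirit of Goldstein's approximate stationarity [8], define

$$\Gamma_s(c,p)=\inf\{\langle\hat w,y-p\rangle:\ y\in C\cap B(c,s),\ w\in T(y)\}.$$

**Lemma 3.2.** *Let $T:C\rightrightarrows H$ be quasimonotone. Let $x:[a,b]\to C$ be Lipschitz and $e:[a,b]\to[0,E]$ absolutely continuous. Suppose that (3.4) holds almost everywhere, with $\lambda(t)\ge0$, $\xi(t)\in C$, $w(t)\in T(\xi(t))$ and $\|\xi(t)-x(t)\|\le\kappa$. Let $c\in C$, $0<\rho\le R$, $n\ge1$ and $\Lambda=n\rho^2/(4R)$. Assume that*

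(a) *$\|x(t)-c\|\le R$ on $[a,b]$;*

(b) *there are $a=t_0<t_1<\dots<t_{n+1}=b$ with $(\operatorname{rad}[t_{j-1},t_j])^2\ge R^2-\rho^2/4$ for all $j$;*

(c) *$E+2\kappa\Lambda<\rho^2/4$.*

*Then there is $y_0\in C\cap B(c,\rho)$ such that*

$$\Gamma_{3\rho}(c,p)\le\frac{\|y_0-p\|^2}{2\Lambda}\qquad\forall p\in C.$$

*Proof.* **Step 1: An auxiliary trajectory.** Let $L$ be a Lipschitz constant of $x$. For a positive integer $q$, put

$$h=\frac{\rho^2}{4Rq},\qquad K=nq,\qquad\gamma=2h\kappa+h^2.$$

Then $Kh=\Lambda$ and $K\gamma=2\kappa\Lambda+h\Lambda$. By (c), for all large $q$,

$$E+2Lh(b-a)+K\gamma\le\rho^2/4. \tag{3.5}$$

Fix such a $q$ and define

$$y_0=c+\frac{\rho^2}{R^2}\big(x(a)-c\big),\qquad y_{i+1}=P_C(y_i-hv_i),$$

where $v_i$ is the normalization of some element of $T(y_i)$. We have $y_0\in C$ and $\|y_0-c\|\le\rho^2/R\le\rho$. By (a), for $t\in[a,b]$,

$$\begin{aligned}\|x(a)-y_0\|^2&\le(R-\rho^2/R)^2\le R^2-\rho^2,\\ \|x(t)-y_0\|^2&\le(R+\rho^2/R)^2\le R^2+3\rho^2.\end{aligned} \tag{3.6}$$

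Set

$$\phi_i(t)=\|x(t)-y_i\|^2+e(t)+2Lh(b-t),\qquad g_i(t)=\langle v_i,x(t)-y_i\rangle-\kappa.$$

Each $g_i$ is $L$-Lipschitz, and (2.1) gives

$$\phi_{i+1}(t)\le\phi_i(t)+2hg_i(t)+\gamma. \tag{3.7}$$

For almost every $t$ with $g_i(t)>0$ we have $\langle v_i,\xi(t)-y_i\rangle>0$. Quasimonotonicity then gives $\langle w(t),y_i-\xi(t)\rangle\le0$. Hence, by (3.4), for $s\le t$,

$$g_i>0\text{ on }(s,t)\quad\Longrightarrow\quad\phi_i(t)\le\phi_i(s)-2Lh(t-s). \tag{3.8}$$

**Step 2: Two distances which almost do not increase.** Put $\tau_0=a$. Let $\tau_{i+1}$ be the first $t\in[\tau_i,b]$ with $g_i(t)\le0$, or $b$ if there is none. Define

$$m_i=\phi_i(\tau_i),\qquad M_i=\max_{\tau_i\le t\le b}\phi_i(t).$$

By (3.8),

$$\|x(t)-y_i\|^2\le\phi_i(t)\le m_i\qquad\forall t\in[\tau_i,\tau_{i+1}]. \tag{3.9}$$

Suppose that $\tau_{i+1}<b$. Then $g_i(\tau_{i+1})\le0$, so (3.7) and (3.9) give $m_{i+1}\le m_i+\gamma$.

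Next, take $t\in[\tau_{i+1},b]$, and let $s$ be the last point of $[\tau_{i+1},t]$ with $g_i(s)\le0$. Then $g_i(t)\le L(t-s)$. By (3.7) and (3.8),

$$\phi_{i+1}(t)\le\phi_i(s)-2Lh(t-s)+2hL(t-s)+\gamma\le M_i+\gamma.$$

Thus $M_{i+1}\le M_i+\gamma$. Together with (3.5) and (3.6), these two recursions show that

$$m_i\le R^2-\tfrac34\rho^2,\qquad M_i\le R^2+\tfrac{13}4\rho^2\qquad\text{whenever } i\le K\text{ and }\tau_i<b. \tag{3.10}$$

**Step 3: The times $\tau_i$ advance slowly.** We claim that $\tau_{jq}<t_j$ for $j=1,\dots,n$. Otherwise take the first $j$ for which this fails. Then $\tau_{(j-1)q}\le t_{j-1}<t_j\le\tau_{jq}$. So each $t\in[t_{j-1},t_j)$ lies in some $[\tau_i,\tau_{i+1})$ with $(j-1)q\le i<jq$, and for this $i$ we have $\tau_i<b$. Also $\|y_i-y_{(j-1)q}\|\le qh=\rho^2/(4R)$. By (3.9) and (3.10), the whole arc $x([t_{j-1},t_j])$ lies in a ball about $y_{(j-1)q}$ of radius

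$$\sqrt{R^2-\tfrac34\rho^2}+\frac{\rho^2}{4R}<\sqrt{R^2-\tfrac14\rho^2}.$$

This contradicts (b).

**Step 4: The auxiliary trajectory is trapped.** Let $i\le K$. By Step 3, $\tau_i<t_n$. For $t\in[t_n,b]$, the parallelogram identity, (a) and (3.10) give

$$\Big\|x(t)-\frac{c+y_i}2\Big\|^2\le\frac{R^2+M_i}2-\frac{\|y_i-c\|^2}4\le R^2+\frac{13}8\rho^2-\frac{\|y_i-c\|^2}4.$$

By (b), the right side is at least $R^2-\rho^2/4$. Hence $\|y_i-c\|^2\le\frac{15}2\rho^2$, and $y_i\in B(c,3\rho)$.

Finally, summing (2.1) along $y_0,\dots,y_K$ yields

$$2\Lambda\,\Gamma_{3\rho}(c,p)\le2h\sum_{i<K}\langle v_i,y_i-p\rangle\le\|y_0-p\|^2+h\Lambda.$$

Neither $y_0$ nor $\Lambda$ depends on $q$. Letting $q\to\infty$ completes the proof. $\square$

**Theorem 3.1.** *Let Assumption 2.1 and (3.3) hold. Then the asymptotic center of every bounded trajectory of (3.1) or (3.2) solves* (VI).

*Proof.* The asymptotic center $c$ lies in $C$ by Lemma 2.1(ii). Suppose that $c\notin S$, and take $p,r_0,\eta,W$ from Lemma 2.2(i).

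If $r(c)=0$, then $\xi(t)\to c$. For large $t$, the right side of (3.4) with $y=p$ is at most $-2\delta\eta\alpha(t)/W$. Since $\int\alpha=\infty$, the nonnegative function $\|x(t)-p\|^2+e(t)$ tends to $-\infty$, which is absurd.

If $r(c)>0$, put $\rho=\min\{r(c),r_0/3\}$ and $R^2=r(c)^2+\rho^2/8$. With $T=A$ we have $\Gamma_{3\rho}(c,p)\ge\eta/W$. Choose $n$ so large that $\Lambda=n\rho^2/(4R)$ satisfies

$$\frac{(\|c-p\|+\rho)^2}{2\Lambda}<\frac\eta W.$$

We have $R>r(c)$, $e(t)\to0$ and $\|\xi(t)-x(t)\|\to0$. So for large $a$, conditions (a) and (c) of Lemma 3.2 hold on all of $[a,\infty)$. Since $R^2-\rho^2/4<r(c)^2$, repeated use of Lemma 2.1(iii) provides $t_1,\dots,t_{n+1}$ satisfying (b). Lemma 3.2 now gives $\Gamma_{3\rho}(c,p)<\eta/W$, a contradiction. $\square$

The asymptotic center depends on the entire future of the trajectory. To approximate it from the past, we choose the weights after the run, as is done for accuracy certificates of monotone problems [11]. For $N\ge1$, let $(\theta^N,s_N)$ be any solution of

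$$\begin{aligned}\text{minimize}\quad&s+\sum_{k=0}^N\frac{\theta_k}{k+1}\\ \text{subject to}\quad&s\ge0,\quad\theta_k\ge0,\quad\sum_{k=0}^N\theta_k=1,\quad z=\sum_{k=0}^N\theta_kx^k,\\ &\|x^{j+1}-z\|^2+e(j+1)\le\|x^j-z\|^2+e(j)+s\quad(0\le j<N).\end{aligned} \tag{3.11}$$

The terms $\|z\|^2$ cancel, so this is a linear program in $(\theta,s)$. It is feasible and bounded below. The ergodic sequence is

$$z^N=\sum_{k=0}^N\theta^N_kx^k.$$

**Theorem 3.2.** *Let $A$ be pseudomonotone and demicontinuous on $C$, let (3.3) hold, and let $x(\cdot)$ be a trajectory of (3.1) or (3.2). Then $x(\cdot)$ is bounded if and only if $S\neq\emptyset$. In that case its asymptotic center $c$ belongs to $S$, and*

$$z^N\rightharpoonup c,\qquad P_S(x(t))\to c.$$

*Proof.* **Step 1: Boundedness and the projections.** By Lemma 2.2(ii) and (3.4),

$$t\mapsto\|x(t)-p\|^2+e(t)\ \text{ is nonincreasing for each }p\in S. \tag{3.12}$$

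Thus $x$ is bounded if $S\ne\emptyset$. Conversely, if $x$ is bounded, then $c\in S$ by Theorem 3.1. Put $u(t)=P_S(x(t))$. Lemma 2.1(i) and (3.12) give

$$r(c)^2+\|u(t)-c\|^2\le r(u(t))^2\le\|x(t)-u(t)\|^2+e(t)\le\|x(t)-c\|^2+e(t).$$

The right side tends to $r(c)^2$, so $u(t)\to c$.

**Step 2: The optimal value of (3.11) tends to zero.** Let $K\ge1$. By Lemmas 2.1(ii) and 3.1,

$$c\in\overline{\operatorname{conv}}\{x^k:k\ge K\}. \tag{3.13}$$

Choose a convex combination $z$ of $x^K,\dots,x^{K'}$ with $\|z-c\|\le1/K$. By (3.12), the point $c$ satisfies the last line of (3.11) with $s=0$. Hence $z$ satisfies it with $s=L_0/K$, where $L_0=2\sup_j\|x^{j+1}-x^j\|$. For $N\ge K'$ the optimal value is therefore at most $(L_0+1)/K$. It follows that $s_N\to0$ and that $\theta^N_k\to0$ for each fixed $k$.

**Step 3: Identification of the weak limit.** We use the standard Opial argument; see [12]. Let $\bar z$ be a weak cluster point of the bounded sequence $(z^N)$. The last constraints in (3.11) are affine in $z$, so $\|x^j-\bar z\|^2+e(j)$ is nonincreasing in $j$. Thus both $\|x^k-\bar z\|$ and $\|x^k-c\|$ converge, and $\langle x^k,\bar z-c\rangle$ has a limit $\ell$.

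Since $\theta_k^N\to0$ for each $k$, the averages $\langle z^N,\bar z-c\rangle$ also tend to $\ell$. Therefore $\langle\bar z,\bar z-c\rangle=\ell$. By (3.13), $\langle c,\bar z-c\rangle=\ell$ as well. Subtracting gives $\bar z=c$. $\square$

For monotone $A$ on $\mathbb R^m$, the limit found in [9] is also $\lim P_S(x(t))$, so the two means have the same limit.

Lemma 3.2 uses no continuity of the mapping. This leads to a uniform finite-time result.

**Theorem 3.3.** *Let $C$ have diameter $D\in(0,\infty)$, and let $T=A$ be any quasimonotone mapping on $C$. For $0<\varepsilon\le1/2$, put*

$$\rho=\varepsilon D,\quad n=\lceil2\varepsilon^{-3}\rceil,\quad\nu=\lceil4\varepsilon^{-2}\rceil,\quad N=(n+1)^{2\nu+2},\quad\alpha=\frac{\rho}{4\sqrt N}.$$

*Let $x^0\in C$ and $x^{k+1}=P_C\big(x^k-\alpha\widehat{A(x^k)}\big)$ for $k<N$. From $x^0,\dots,x^N$ and these parameters one can select $z\in\operatorname{conv}\{x^0,\dots,x^N\}$ with*

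$$\Gamma_{3\rho}(z,p)\le\rho\qquad\forall p\in C.$$

*If, in addition, $A$ is defined and pseudomonotone on $C+B(0,2\rho)$, where it is bounded by $W$ and has modulus of continuity $\omega$, then*

$$\sup_{p\in C}\langle A(p),z-p\rangle\le D\,\omega(2\rho)+5W\rho.$$

*Proof.* Interpolate linearly. The proof of Lemma 3.1 gives (3.4) on $[0,N]$ with $e(t)=2\alpha^2(N-t)\le\rho^2/8$ and $\kappa=\alpha$.

Start with $I=[0,N]$ and divide it into $n+1$ equal parts. If one part has squared radius less than $(\operatorname{rad}I)^2-\rho^2/4$, replace $I$ by that part and repeat. There are fewer than $\nu$ replacements. The final interval $I$ thus has integer endpoints and length $|I|\ge(n+1)^{\nu+2}$. Let $z$ be the center of $x(I)$ and $R=\operatorname{rad}I\le D$.

If $R\ge\rho$, then conditions (a) and (b) of Lemma 3.2 hold with $c=z$. Condition (c) holds because $2\kappa\Lambda\le n\rho^2/(8\sqrt N)<\rho^2/8$. Since $\Lambda\ge D/(2\varepsilon)$, the lemma gives $\Gamma_{3\rho}(z,p)\le\rho$.

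If $R<\rho$, the iterates indexed by $I$ lie in $B(z,\rho)$. Moreover $|I|\alpha\ge(n+1)\rho/4\ge D^2/\rho$. Summing (2.1) over $I$ gives

$$\Gamma_{3\rho}(z,p)\le\frac{D^2}{2|I|\alpha}+\frac\alpha2\le\rho.$$

For the last claim, fix $p\in C$. Take $y\in C\cap B(z,3\rho)$ such that $v=\widehat{A(y)}$ satisfies $\langle v,y-p\rangle<2\rho$. As in [14], perturb the test point to $p'=p+2\rho v$. Then $\langle A(y),p'-y\rangle\ge0$, so $\langle A(p'),y-p'\rangle\le0$. Consequently

$$\langle A(p),z-p\rangle\le D\,\omega(2\rho)+\langle A(p'),(z-y)+(p'-p)\rangle\le D\,\omega(2\rho)+5W\rho.\qquad\square$$

**Example 3.1** (The weights cannot be fixed in advance). Fix steps $\alpha_k$ satisfying (3.3) and probability vectors $(\theta^N_k)_{k\le N}$ with $\theta_k^N\to0$ for each $k$. We construct a continuous pseudomonotone problem with $S=\{0\}$ for which $\lambda_k=\alpha_k$ and $\sum_k\theta^N_kx^k$ does not converge weakly to $0$.

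Let $\mu$ be Lebesgue measure on $[0,1]$ plus a unit mass at $1$. Take $C=H=L^2(\mu;\mathbb C)$, regarded as a real space. The operator $(Gu)(s)=\mathrm isu(s)$ is skew and injective, and $\|G\|\le1$. Put $Q=\prod_k(1+\alpha_k^2)^{1/2}$ and $\sigma=1/(2Q)$. For numbers $0<h_k\le\alpha_k$, define

$$x^k(s)=\sigma\prod_{j<k}(1-\mathrm ih_js).$$

Then $\sigma\le|x^k(s)|\le\sigma Q$ and $\|x^k\|\le1$.

Choose the $h_k$ in stages. In each stage, first take $h_k=\alpha_k$ until their sum has grown by at least $1$, reaching an index $K$. Then pick $N>K$ with $\sum_{k<K}\theta_k^N\le1/(8Q)$. Finally take $h_K,\dots,h_{N-1}$ so small that $|x^k(1)-x^K(1)|\le\sigma/4$ for $K\le k\le N$. This gives $|\sum_k\theta^N_kx^k(1)|\ge\sigma/2$ for infinitely many $N$. As $u\mapsto u(1)$ is continuous and linear, the means do not converge weakly to $0$.

It remains to define $A$. The products $\prod_{j<k}(1-\mathrm ih_js)e^{\mathrm ih_js}$ converge uniformly, and $\sum h_j=\infty$. By the Riemann–Lebesgue lemma, $x^k\rightharpoonup0$ in $L^2(ds)$, where the norms are at least $\sigma$. So the points $x^k$, which are distinct, have no accumulation point in $H$. Tietze's theorem, applied to logarithms, gives a continuous $g:H\to(0,\infty)$ with $g(x^k)=h_k/\alpha_k$. The mapping $A(x)=g(x)Gx$ is continuous and pseudomonotone, its only zero is $0$, and (3.2) generates $(x^k)$.

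**Example 3.2** (A Minty solution is not enough). On $C=\mathbb R^3$, write $x=(x',x_3)$ and $p_\pm=(0,0,\pm1)$, and let

$$A_\pm(x)=(Jx',0)+\max\{0,1-\|x'\|\}\,(x-p_\pm).$$

Then $\langle A_\pm(x),x-p_\pm\rangle=\max\{0,1-\|x'\|\}\|x-p_\pm\|^2$. It follows that $p_\pm$ is a Minty solution and the only zero of $A_\pm$. The trajectories from $(1,0,0)$ generated by (3.2) stay in $\{\|x'\|\ge1\}$, where $A_+=A_-$. Two problems with disjoint solution sets thus have the same trajectory, and no rule based on it can solve both.

## 4. EXTENSION TO EQUILIBRIUM PROBLEMS

Given $f:C\times C\to\mathbb R$ with $f(x,x)=0$ on $C$, consider the problem

$$\text{find }x^*\in C\text{ such that }f(x^*,y)\ge0\quad\forall y\in C. \tag{EP}$$

In this section $S$ denotes its solution set. The bifunction is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$, and *quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le0$.

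**Assumption 4.1.** All topological notions below refer to the norm.

(B1) $f$ is quasimonotone.

(B2) Each $f(x,\cdot)$ is convex and lower semicontinuous, and each $f(\cdot,y)$ is upper semicontinuous.

(B3) $T:C\rightrightarrows H$ is locally bounded, has nonempty values, and satisfies $\langle w,y-x\rangle\le f(x,y)$ for all $x,y\in C$ and $w\in T(x)$.

The subgradient versions of (3.1) and (3.2) are obtained by replacing $A(x)$ with any element of $T(x)$.

**Theorem 4.1.** *Let Assumption 4.1 and (3.3) hold, and let $x(\cdot)$ be a trajectory of the subgradient version of (3.1) or (3.2).*

(i) *If $x(\cdot)$ is bounded, its asymptotic center $c$ solves* (EP).

(ii) *If $f$ is pseudomonotone, then $x(\cdot)$ is bounded if and only if $S\ne\emptyset$. In that case the means defined by (3.11) converge weakly to $c=\lim P_S(x(t))$.*

*Proof.* The proofs of Theorems 3.1 and 3.2 use only Lemma 3.1, quasimonotonicity, and the two conclusions of Lemma 2.2. Lemma 3.1 is unchanged. We check the other properties for $T$.

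Let $u\in T(x)$, $v\in T(y)$ and $\langle u,y-x\rangle>0$. Then $f(x,y)>0$, so $\langle v,x-y\rangle\le f(y,x)\le0$. Thus $T$ is quasimonotone.

If $c\in C\setminus S$, choose $p$ with $f(c,p)<0$. By (B2), there is $\eta>0$ with $f(y,p)\le-\eta$ for $y$ near $c$. For such $y$ and all $w\in T(y)$ we get $\langle w,y-p\rangle\ge\eta$. Together with local boundedness, this is the conclusion of Lemma 2.2(i).

Let $f$ be pseudomonotone. Every $p\in S$ satisfies $f(y,p)\le0$ for all $y\in C$, and hence $\langle w,y-p\rangle\ge0$ for $w\in T(y)$. Conversely, suppose that $f(\cdot,p)\le0$ on $C$. For $y_s=p+s(y-p)$, convexity gives $0=f(y_s,y_s)\le sf(y_s,y)$. Letting $s\downarrow0$ gives $f(p,y)\ge0$. So $S=\bigcap_y\{p:f(y,p)\le0\}$ is closed and convex, as in Lemma 2.2(ii). $\square$

Weak convergence is the best possible conclusion here, even for rules which are not averages.

**Theorem 4.2.** *Let $C=H=L^2(\mathbb R)$, and fix steps $\alpha_k$ satisfying (3.3). There are no maps $Z_N:H^{N+1}\to H$ such that $Z_N(x^0,\dots,x^N)$ converges in norm to a solution for every solvable pseudomonotone problem satisfying Assumption 4.1 and every sequence generated by the subgradient version of (3.2).*

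*Proof.* We combine a spiral of the kind introduced in [7] with Afriat's construction of convex functions [1].

**Step 1: A polygon.** Normalized translates of a Gaussian give a curve $u(t)$ with $\langle u(t),u(s)\rangle=e^{-(t-s)^2}$ and $u(t)\rightharpoonup0$ as $t\to\infty$. For $i\ge0$, put

$$h_i=\frac1{i+1},\quad t_i=\sum_{l<i}h_l,\quad\sigma_i=\exp\Big(-2\sum_{l<i}h_l^2\Big),\quad p_i=\sigma_iu(t_i),\quad d_i=p_{i+1}-p_i.$$

Then $p_i\rightharpoonup0$, $d_i\to0$ and $0<\inf_l\sigma_l\le\|p_i\|\le1$. For $j\ge i+2$, the number $s=t_j-t_{i+1}$ is at least $h_i/2$, so

$$\langle d_i,p_j\rangle=\sigma_i\sigma_j\big(e^{-s^2-2h_i^2}-e^{-(s+h_i)^2}\big)\ge0.$$

Hence, for $j\ge i+2$,

$$\langle d_i,p_j-p_{i+1}\rangle\ge-\langle d_i,p_{i+1}\rangle=\sigma_i\sigma_{i+1}\big(e^{-h_i^2}-e^{-2h_i^2}\big)=:\gamma_i>0.$$

**Step 2: Convex functions.** Choose $b_i>0$ decreasing to zero so fast that the sums $a_i=\sum_{l\ge i}b_l\|d_l\|^2$ satisfy $a_{i+1}\le b_i\gamma_i$, and that $4b_{i+1}\le b_i\|d_i\|^2$. Let

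$$\ell_i(x)=a_{i+1}+b_i\langle d_i,p_{i+1}-x\rangle.$$

Then $\ell_i(p_j)\le a_j$ for all $i,j$. Indeed, equality holds for $j=i,i+1$. For $j\ge i+2$ we have $\ell_i(p_j)\le0$. For $j<i$ we have $\ell_i(p_j)\le a_{i+1}+4b_i\le a_{i-1}$.

The convex Lipschitz function $\varphi=\sup_i\ell_i\ge0$ therefore equals $\ell_i$ on $[p_i,p_{i+1}]$, and $-b_id_i$ is a subgradient there. By weak lower semicontinuity, $\varphi(0)=0$, so $\varphi$ has a minimizer. For $K\ge1$, define also

$$\varphi_K(x)=\Big(\max\Big\{\ell_0(x)-a_K,\dots,\ell_{K-1}(x)-a_K,\ \tfrac12(a_{K-1}-a_K)\|x-p_K\|\Big\}\Big)^2.$$

This function is convex and continuous, and $p_K$ is its only minimizer. Comparing values at the vertices shows that $\varphi_K=(\ell_i-a_K)^2$ on $[p_i,p_{i+1}]$ for $i<K$. At each point of $[p_i,p_{i+1})$ it has the subgradient $-2(\ell_i(x)-a_K)b_id_i$, a positive multiple of $-d_i$. On the last segment this subgradient is a fixed positive multiple of $x-p_K$.

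**Step 3: Walks along the polygon are trajectories.** Let $\psi$ be one of $\varphi,\varphi_K$, and let $g>0$ be continuous. Then $f(x,y)=g(x)(\psi(y)-\psi(x))$ is pseudomonotone, Assumption 4.1 holds with $T=g\,\partial\psi$, and $S=\operatorname{argmin}\psi$.

Call $(x^k)$ a *walk* if it starts at $p_0$, moves strictly forward along the polygon, skips no vertex, and satisfies $\|x^{k+1}-x^k\|\le\alpha_k$. The vector $(x^k-x^{k+1})/\alpha_k$ has norm at most $1$. It is a positive multiple $g_k$ of the subgradient of $\psi$ at $x^k$ found in Step 2, provided that $x^k$ precedes $p_K$ when $\psi=\varphi_K$. The walk is thus generated by the method whenever $x^k\mapsto g_k$ extends to a positive continuous function. Tietze's theorem gives such an extension in two cases.

1. The walk passes every vertex and $\psi=\varphi$. The walk then has no accumulation point.
2. We have $\psi=\varphi_K$, and after reaching $p_{K-1}$ the walk obeys
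$$x^{k+1}-p_K=(1-\beta\alpha_k)(x^k-p_K),\qquad\beta=\big(2+\sup_j\alpha_j\big)^{-1}. \tag{4.1}$$
Then $x^k\to p_K$, and $g_k$ is eventually constant.

**Step 4: Diagonalization.** Suppose that the maps $Z_N$ exist. We build a walk for $K=1,2,\dots$ in turn. Having reached $p_{K-1}$, follow (4.1). If we did so forever, the outputs would tend to $p_K$, by the second case. So at some $N_K\ge K$ we have

$$\|Z_{N_K}(x^0,\dots,x^{N_K})-p_K\|\le1/K.$$

Now go on to $p_K$ in finitely many steps, which is possible because $\sum\alpha_k=\infty$. By the first case, the resulting walk is generated by a solvable problem. Its outputs do not converge in norm, since $(p_K)$ does not. This is a contradiction. $\square$

## CONCLUSION

The ergodic theorem for the projection method extends to demicontinuous pseudomonotone mappings in any Hilbert space, once the weights are chosen from the trajectory. The reason is a trapping property which holds for every quasimonotone mapping and uses neither compactness nor continuity. The same argument covers equilibrium problems under Assumption 4.1. We leave open whether the growing program (3.11) can be replaced by a rule with bounded memory, and whether the number of steps in Theorem 3.3 can be made polynomial in $1/\varepsilon$.
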